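\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\cA}{\mathcal A}
\newcommand{\hg}{\widehat g}
\newcommand{\bR}{\mathbb R}

\title{Optimal Asset Sale with Fair Gambles in Finite Horizon:\\
Critical Horizons and Free Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the finite horizon version of the mixed control and stopping problem of Henderson and Hobson. An agent with constant relative risk aversion $R$ must sell an indivisible asset by a deadline. Its price is a geometric Brownian motion with drift $\mu$ and volatility $\sigma$. Until the sale she may take fair gambles, uncorrelated with the asset, provided that her total wealth stays nonnegative. With $\gamma=2\mu/\sigma^2$, we prove that gambles are useful for some horizon if and only if $\gamma_-(R)<\gamma<R+\min(R,1)$, where $\gamma_-(R)$ is the threshold of the perpetual problem. In this range a gambling interval opens at a critical horizon. If $\gamma>R$, an agent without debt benefits exactly when the horizon exceeds a second critical value, which solves an explicit equation. The two ends of the gambling interval are $C^\infty$ away from the critical horizons, and we construct an optimal strategy from them. The dual transformation does not linearize this problem. We show instead that the marginal value of cash solves a linear obstacle problem of inverse first passage type, coupled with an ordinary differential equation.

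\bigskip
\noindent{\bf Keywords}: Parabolic variational inequality; Concavity constraint; Free boundary; Optimal stopping; Asset sale; Inverse first passage problem.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who chooses both a portfolio and an exit time faces a mixed control and stopping problem. In a complete market, Karatzas-Wang (2000) reduce such problems to pure stopping problems by duality. With constant coefficients the dual problem is a linear obstacle problem, whose free boundaries can be studied over a finite horizon (see Guan-Li-Xu-Yi (2015) and Ma-Xing-Zheng (2019)).

Guan-Li-Xu-Yi (2015) name two models as their motivation. One is the manager of Carpenter (2000), who is paid with an option. They classify the free boundaries of this model, and observe that an unbounded portfolio replaces the payoff by its concave hull at the terminal time. Before that time the value function is strictly concave, because the risk premium is not zero.

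The other is the asset sale model of Henderson-Hobson (2008). A risk averse agent owns an indivisible asset which she cannot hedge, and she may stake her cash on fair gambles. The right to time the sale can make her value convex in cash, so that she wants to gamble. Let $R$ be her relative risk aversion, let the price be a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, and put $\gamma=2\mu/\sigma^2$. Henderson and Hobson solve the perpetual problem explicitly. For $0<\gamma<\min(R,1)$ they find that gambles help exactly when $\gamma$ exceeds a threshold $\gamma_-(R)$. See also Evans-Henderson-Hobson (2008) for the problem without gambles, Henderson-Hobson (2013), and Fabre-Royer-Touzi (2018) for general utilities. These works have an infinite horizon.

To our knowledge, the free boundaries of the second model have not been determined when there is a deadline. There are two difficulties. The concave hull now acts at every time, so the value function has an affine piece with two moving ends. Moreover the dual transformation turns the linear part of the equation into a fully nonlinear one.

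This paper solves that problem for all $R>0$, $\mu\in\bR$ and $\sigma>0$. Cash may be negative, as long as total wealth is not. Horizons are measured in units of $1/\sigma^2$. There are three main results.

Firstly, we determine who gains from gambles (Theorem \ref{thm:class}). They are useful for some horizon and initial position if and only if
\begin{equation}\label{window}
\gamma_-(R)<\gamma<R+\min(R,1).
\end{equation}
They start to be useful at the horizon $T_1$ at which the selling boundary of the problem without gambles, expressed as a ratio of cash to price, reaches $1-\gamma/R$. If \eqref{window} holds and $\gamma>R$, an agent with nonnegative cash and no gambles would never sell early. She nevertheless gains from gambling, and sometimes sells early, exactly when the horizon exceeds the positive root $T_2$ of
\begin{equation}\label{T2}
Re^{(R-1)T/2}+(1-R)e^{(R-\gamma/2)T}=1\quad(R\neq1),\qquad
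e^{(1-\gamma/2)T}=1+\frac T2\quad(R=1).
\end{equation}

Secondly, for horizons beyond $T_1$ there is exactly one selling interval, one gambling interval and one waiting interval. We prove a verification theorem and construct an optimal strategy (Theorem \ref{thm:ver}). The form of this strategy is the one found by Henderson and Hobson, with moving boundaries in place of their constants.

Thirdly, both free boundaries are $C^\infty$ beyond $T_1$, except possibly at $T_2$ (Theorem \ref{thm:smooth}). The proof does not require the gambling boundary to be monotone. It rests on the fact that the marginal value of cash solves a linear obstacle problem whose obstacle depends on time only.

That obstacle problem is the variational form of the inverse first passage problem (see Cheng-Chen-Chadam-Saunders (2006)). For prescribed smooth data its regularity is studied in Chen-Chadam-Saunders (2022); see also Caffarelli-Petrosyan-Shahgholian (2004). Here the obstacle is coupled to the free boundary and is at first only known to be Lipschitz, so we give a direct proof. We borrow the two point maximum principle (see Andrews-Clutterbuck (2009)), a blow-up argument of Alt-Caffarelli (1981), and the hodograph transformation. Equations with a convexity constraint, and schemes that alternate diffusion with convexification, are also used for games with asymmetric information (see Cardaliaguet (2009) and Gr\"un (2012)).

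Section 2 sets up the model. Section 3 constructs a solution of the variational inequality and finds its three regions. Section 4 derives the obstacle problem and proves the regularity of the free boundaries. Section 5 returns to the seller and gives the classification. Section 6 concludes.

\section{Model Formulation}

\subsection{The seller's problem}

The interest rate is zero and the price satisfies $dY_t=Y_t(\mu\,dt+\sigma\,dW_t)$, $Y_0=y>0$. By our choice of time unit we may take $\sigma=1$ and $\mu=\gamma/2$. The agent has cash $x>-y$ and utility
\[
U(c)=\frac{c^{1-R}-1}{1-R}\quad(R\neq1),\qquad U(c)=\log c\quad(R=1).
\]
A strategy consists of a filtered probability space on which $W$ is a Brownian motion, a c\`adl\`ag local martingale $X$ with $EX_0=x$ and $[X,W]=0$, and a stopping time $\tau\le T$, such that $X_t+Y_t\ge0$ for $t\le\tau$. The value function is
\begin{equation}\label{value}
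V(x,y,T)=\sup_{X,\tau}E\,U(X_\tau+Y_\tau).
\end{equation}
Let $V^0$ be the value when $X\equiv x$, and let
\[
b(s)=\sup\{z>-1:V^0(z,1,s)=U(1+z)\}
\]
be its selling boundary. Throughout, $s$ is the time remaining.

If $\gamma\le0$, then $X+Y$ is a supermartingale up to $\tau$, and an immediate sale is optimal by Jensen's inequality. From now on $\gamma>0$.

\subsection{The HJB equation}

Put $\cA=\frac12y^2\partial_{yy}+\frac\gamma2y\partial_y$. The HJB equation is
\[
\min\{V_s-\cA V,\ -V_{xx},\ V-U(x+y)\}=0 .
\]
Write $V=U(y)+y^{1-R}w(z,s)$ with $z=x/y$, and $g(z)=U(1+z)$. Then $V_s-\cA V=y^{1-R}(w_s-\cL w)$, where
\[
\cL w=\tfrac12z^2w_{zz}+\alpha zw_z+\rho w+\nu,\qquad
\alpha=R-\frac\gamma2,\quad\nu=\frac{\gamma-R}2,\quad\rho=(1-R)\nu .
\]
The problem becomes
\begin{equation}\label{VI}
\left\{\begin{array}{l}
\min\{w_s-\cL w,\ -w_{zz},\ w-g\}=0,\quad z>-1,\ s>0,\\[1mm]
w(z,0)=g(z).
\end{array}\right.
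\end{equation}
The operator degenerates at $z=0$. We will construct a solution of \eqref{VI} and verify it, so no dynamic programming principle is needed.

Define
\[
\kappa=\alpha+\rho=\frac R2(R+1-\gamma),\qquad z_0=\frac R\gamma-1,\qquad z_1=1-\frac\gamma R .
\]
The numbers $z_0$ and $z_1$ have the same sign, and $z_1\le z_0$ with equality only for $\gamma=R$. Let $\ell_c(z)=g(c)+g'(c)(z-c)$ be the tangent to $g$ at $c$. Direct computation gives
\begin{align}
\cL g(z)&=\frac\gamma2(1+z)^{-R-1}(z-z_0),\label{Lg}\\
\cL\ell_c(z)&=\frac R2g'(c)(c-z_1)+\kappa g'(c)(z-c).\label{Ll}
\end{align}

\section{The solution and the three regions of \eqref{VI}}

In Sections 3 and 4 we work on a fixed interval $0\le s\le\bar T$, and constants may depend on $\bar T$. Theorem \ref{thm:ver} will show that the result does not depend on the choices made here.

We first remove the singularity at $z=-1$. Let $m$ solve $m'=|\rho|m+\sup\cL g$, $m(0)=1$. For $a\in(-1,-\frac34)$ and $\delta\in(0,\frac14)$, put
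\[
\Pi(z)=\ell_a(z)-\frac{g'(a)}{2\delta}(z-a)^2 .
\]
As $a\downarrow-1$ we have $g'(a)\to\infty$ and $g(a)=o(g'(a))$. So we can fix a small $\delta$, and then $a<z_0$ close to $-1$, such that
\[
\cL\Pi\le0\ \hbox{ on }[a,a+\delta],\qquad\Pi(a+\delta)>g(a+\delta)+m(\bar T).
\]
Since $\Pi'-g'$ is concave and vanishes at $a$, it follows that $\Pi\ge g$ on $[a,a+\delta]$.

Let $\hg=g$ on $[a,\infty)$, and let $\hg$ be the second order Taylor polynomial of $g$ at $a$ on $(-\infty,a]$. Put $f(z)=-K_0((a-z)^+)^2$ and $\hL w=\cL w+f$. We take $K_0$ so large that $\hL\hg<0$ on $(-\infty,a]$. The solution operator of $w_s=\hL w$ is
\[
S_h\psi(z)=e^{\rho h}E\psi(zM_h)+\int_0^he^{\rho t}\big(\nu+Ef(zM_t)\big)dt,\qquad
M_t=e^{W_t+(\alpha-1/2)t}.
\]

A continuous function $B$ on $\bR\times[0,s_1]$ is called a \emph{supersolution} if it has at most quadratic growth, is concave in $z$, and satisfies $B\ge\hg$ and $B_s\ge\hL B$ in distributions. Comparison for the heat equation in the variable $\log|z|$, and continuity at $z=0$, then give $B(\cdot,s+h)\ge S_hB(\cdot,s)$. One supersolution on $[0,\bar T]$ is
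\begin{equation}\label{barrier}
B(z,s)=\left\{\begin{array}{ll}
\hg(z),&z\le a,\\
\min\{\Pi(z),\,g(z)+m(s)\},&a\le z\le a+\delta,\\
g(z)+m(s),&z\ge a+\delta .
\end{array}\right.
\end{equation}

\begin{lemma}\label{lem:exist}
There is a supersolution $w$ on $[0,\bar T]$, with $w(\cdot,0)=\hg$, which lies below every supersolution on every interval $[0,s_1]$, $s_1\le\bar T$. It satisfies
\begin{equation}\label{est}
0\le w_s\le C,\qquad w_z\ge0,\qquad-C\le w_{zz}\le0 .
\end{equation}
In particular $w_z$ is continuous. The function $\lambda=w_s-\hL w\ge0$ has two further properties.

{\rm(i)} $\lambda_{zz}\ge0$ in distributions on $\{w>\hg\}$.

{\rm(ii)} If $0<s<\bar T$ and $(z,s)$ is in the support of $\lambda$, then there is $c$ such that $w(c,s)=\hg(c)$ and $w(\cdot,s)$ is affine between $c$ and $z$.
\end{lemma}

\begin{proof}
For a step $h\le1$, let $w_0=\hg$ and let $w_{j+1}$ be the concave hull of $\max\{\hg,S_hw_j\}$. By induction $w_j\le B(\cdot,jh)$ for every supersolution $B$. By \eqref{barrier}, $w_j=\hg$ on $(-\infty,a]$ and $w_j\le\hg+C$.

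Since $\hL\hg$ is bounded above, $w_0\le w_1\le w_0+Ch$. The scheme preserves order, and $S_h(\psi+c)=S_h\psi+e^{\rho h}c$ for constants $c$. Hence $0\le w_{j+1}-w_j\le Ch$.

The operator $S_h$ preserves concavity, and $\psi''\ge-A$ implies $(S_h\psi)''\ge-e^{Ch}(A+Ch)$. A lower bound on second derivatives is preserved by suprema. It is therefore preserved by the concave hull, which is the supremum of the averages $\sum\theta_i\psi(\cdot+d_i)$ with $\sum\theta_id_i=0$. Thus $-C\le w_j''\le0$.

Let $J$ be a component of $\{w_{j+1}>\max(\hg,S_hw_j)\}$. Then $w_{j+1}$ is affine on $J$, and is tangent to $\hg$ or to $S_hw_j$ at the left end of $J$, which is finite. By induction $(S_hw_j)'>0$ and $w_{j+1}'>0$ everywhere. As $\hg$ is sublinear at $+\infty$, $J$ is bounded. Since $S_hw_j$ is concave, it cannot agree with $w_{j+1}$ at both ends of $J$. So $w_{j+1}=\hg$ at one end.

All points where $w_{j+1}=\hg$ lie below a fixed constant. Indeed $\cL g(z)\ge\frac\gamma2z^{-R}-Cz^{-R-1}$ for $z>0$. Hence
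\[
S_h\hg(z)-\hg(z)=\int_0^he^{\rho t}E(\cL g)(zM_t)\,dt>0
\]
for large $z$, uniformly in $h\le1$.

Put $\lambda^h=(w_{j+1}-S_hw_j)/h$ for $jh\le s<(j+1)h$. This function is $C^{1,1}$ in $z$. On $\{w_{j+1}>\hg\}$ its second derivative equals $-(S_hw_j)''/h\ge0$ where $\lambda^h>0$, and vanishes a.e.\ where $\lambda^h=0$.

Along a sequence $h\to0$, the time interpolations of $w_j$ converge locally uniformly to a function $w$ satisfying \eqref{est}, and $\lambda^h\to w_s-\hL w$ in distributions. So $w$ is the least supersolution, and (i) holds. A point of the support of $\lambda$ is a limit of points where $\lambda^h>0$. Each of these is joined by an affine piece, possibly of length zero, to a contact point with $\hg$. These contact points stay bounded, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem:regions}
There are bounded functions $\xi\le\eta$ on $[0,\bar T)$, with $a\le\xi\le z_0$ and $\xi(0)=\eta(0)=z_0$, such that for $s>0$
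\[
\{w(\cdot,s)=\hg\}=(-\infty,\xi(s)],\qquad
\{w(\cdot,s)=\ell_{\xi(s)}\}=[\xi(s),\eta(s)],
\]
and $\lambda=0$ on $\{z>\eta(s)\}$. The function $\xi$ is continuous and nonincreasing, and $\eta$ is upper semicontinuous. Moreover $w_{zz}<0$ for $z>\eta(s)$, $z\ne0$.
\end{lemma}

\begin{proof}
We have $w=\hg$ for $z\le a$. For $z>z_0$ and $s>0$, \eqref{Lg} gives $w(z,s)\ge S_h\hg(z)>\hg(z)$ for small $h$.

Suppose $w(c,s_1)=\hg(c)$ with $s_1>0$. For $s\le s_1$ we then have $w(c,s)=\hg(c)$ and $w_z(c,s)=\hg'(c)$. As $c\le z_0$, the function equal to $\hg$ for $z\le c$ and to $w$ for $z\ge c$ is a supersolution on $[0,s_1]$. By minimality it equals $w$. This gives $\xi$, which is nonincreasing and left continuous.

By concavity $w(\cdot,s)\le\ell_{\xi(s)}$, with equality on an interval $[\xi(s),\eta(s)]$. The bound $w\le\hg+C$ shows that $\eta$ is bounded. Since $\hg$ is strictly concave, Lemma \ref{lem:exist}(ii) shows that no point with $z>\eta(s)$ is in the support of $\lambda$.

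Suppose $\xi(s+)<\xi(s)$ for some $s\ge0$. Then $w(\cdot,s)$ is strictly concave just to the right of $\xi(s+)$, so $\limsup_{s'\downarrow s}\eta(s')\le\xi(s+)$. On a compact subinterval of $(\xi(s+),\xi(s))$ we therefore have $\cL w=w_s\ge0$ shortly after time $s$. Letting $s'\downarrow s$ in distributions gives $\cL g\ge0$ there, contrary to \eqref{Lg}. So $\xi$ is continuous. The set $\{w=\ell_{\xi(s)}\}$ is then closed, and $\eta$ is upper semicontinuous.

Where $z>\eta(s)$ and $z\ne0$, the function $w$ is smooth and $w_{zz}\le0$ solves a homogeneous linear parabolic equation. If $w_{zz}$ vanishes at a point, then by the strong maximum principle it vanishes on a component of $(\eta(s),\infty)\setminus\{0\}$. By the definition of $\eta$, this component cannot start at $\eta(s)$. So it is $(0,\infty)$, and $w_{zz}=0$ for large $z$ at all earlier times. This contradicts $g''<0$.
\end{proof}

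Set
\[
P(s)=g'(\xi(s)),\qquad T_1=\sup\{s:\xi(s)\ge z_1\}.
\]

\begin{lemma}\label{lem:lambda}
For $s\le T_1$ we have $\eta(s)=\xi(s)$. For $s>T_1$,
\begin{equation}\label{gap}
0<z_1-\xi(s)\le(R+1-\gamma)\big(\eta(s)-\xi(s)\big).
\end{equation}
On $(T_1,\bar T)$ the function $P$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{lambda}
\lambda=G(s)(\eta(s)-z)^+\ \hbox{ for }z>\xi(s),\qquad
P'=\kappa P-G,\qquad\hbox{where }\ G=\frac R2\,P\,\frac{z_1-\xi}{\eta-\xi}.
\end{equation}
\end{lemma}

\begin{proof}
For a.e.\ $s$ the monotone function $\xi$ is differentiable at $s$, and so is $w(z,\cdot)$ for a.e.\ $z$. If $\xi(s)<z<\eta(s)$, the nonnegative function $s'\mapsto\ell_{\xi(s')}(z)-w(z,s')$ vanishes at $s$. Hence $w_s=P'(s)(z-\xi(s))$, and by \eqref{Ll}
\begin{equation}\label{affine}
\lambda=\frac R2P(z_1-\xi)-(\kappa P-P')(z-\xi),\qquad\xi(s)<z<\eta(s).
\end{equation}
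By Lemma \ref{lem:exist}(i), for a.e.\ $s$ the function $\lambda(\cdot,s)$ is convex, and so continuous, on $(\xi(s),\infty)$. It vanishes beyond $\eta(s)$. Therefore the right side of \eqref{affine} vanishes at $z=\eta(s)$ whenever $\eta(s)>\xi(s)$.

If $s<T_1$, that affine function is also nonpositive at $z=\xi(s)$. As $\lambda\ge0$, we get $\lambda=0$ on $\{z>\xi(s),\,s<T_1\}$. Suppose $\eta(s)>\xi(s)$ for some $s\le T_1$. By the strong maximum principle, $w_{zz}(\cdot,s)$ vanishes on a component of $(\xi(s),\infty)\setminus\{0\}$. This component meets $(z_0,\infty)$, because $\xi(s)<0$ would imply $z_1<0$ and $z_0<0$. On the intersection $w_{zz}$ vanishes at all earlier times, which contradicts $g''<0$.

For $z>\eta(s)$, $z\ne0$, we have $0\le w_s=\cL w\le\alpha zw_z+\rho w+\nu$. Letting $z\downarrow\eta(s)$ gives $\cL\ell_{\xi(s)}(\eta(s))\ge0$, which is \eqref{gap}. So $\eta-\xi$ is locally bounded away from zero on $(T_1,\bar T)$. Locally in time, $P$ is then a difference quotient of $w$ between two fixed points, and is Lipschitz by \eqref{est}. Finally \eqref{lambda} follows from the vanishing of \eqref{affine} at $\eta(s)$.
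\end{proof}

\section{The marginal value problem and the free boundaries}

For $s>T_1$ define
\[
\phi(z,s)=P(s)-w_z(z,s)\ \hbox{ for }z>\xi(s),\qquad\phi(z,s)=0\ \hbox{ for }z\le\xi(s).
\]
This function is bounded and continuous, $0\le\phi_z\le C$, and $\{\phi>0\}=\{z>\eta(s)\}$. Differentiating \eqref{lambda} in $z$ gives the linear obstacle problem
\begin{equation}\label{obstacle}
\phi_s-\cL_1\phi=-G(s)\,1_{\{\phi>0\}},\qquad
\cL_1=\tfrac12z^2\partial_{zz}+(\alpha+1)z\partial_z+\kappa .
\end{equation}
On compact subintervals of $(T_1,\bar T)$ we have $0<G_0\le G\le G_1$.

\begin{remark}\sl
To the right of $\eta$, the function $e^{-\kappa s}\phi_z$ solves the forward equation of a geometric Brownian motion with drift $-\alpha$, and its total mass is $e^{-\kappa s}P(s)$. This is the link with the inverse first passage problem. The survival function is not given, but is tied to the barrier $\eta$ by \eqref{lambda}.
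\end{remark}

\begin{lemma}\label{lem:cont}
The function $\eta$ is continuous. If $\eta(s')\ge0$ for some $s'>T_1$, then $\eta(s)>0$ for all $s>s'$.
\end{lemma}

\begin{proof}
At points $s\le T_1$, continuity follows from $\eta\ge\xi$, $\eta(s)=\xi(s)$ and upper semicontinuity. So we work in a compact subinterval of $(T_1,\bar T)$. If $B\ge0$ and $B_s-\cL_1B\ge-G_0$, then by \eqref{obstacle} $\phi-B$ is a subsolution of $\partial_s-\cL_1$ wherever it is positive. The maximum principle thus applies to $\phi-B$.

Given $s'$ and $\varepsilon\in(0,1)$, choose $[c-\varepsilon,c+\varepsilon]\subset[\eta(s')-6\varepsilon,\eta(s')]$ not containing $0$. On this interval take $B=A(z-c)^2$, where $A>0$ is so small that $\cL_1B\le G_0$. The constant $A$ can be chosen independently of $s'$. By uniform continuity, $\phi\le A\varepsilon^2$ on the interval for $0\le s-s'\le\delta(\varepsilon)$. Hence $\phi(c,s)=0$, and
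\[
\eta(s)\ge\eta(s')-6\varepsilon\qquad\hbox{for }0\le s-s'\le\delta(\varepsilon).
\]
With upper semicontinuity, this shows that $\eta$ is right continuous and has left limits $\eta(s-)\le\eta(s)$. If $\eta(s-)<\eta(s)$, take a closed interval strictly between them which avoids $0$. On it $w_{zz}$ is negative just before time $s$ and zero at time $s$. This contradicts the strong maximum principle.

Now let $\eta(s')\ge0$, so that $\phi(z,s')\le Cz$ for $z>0$. Let $N(0)=0$ and $N'(r)=\min\{(r-1)^+,1\}$. With $t=s-s'$ put
\[
B(z,s)=Ce^{(\alpha+1+\kappa)t}\,\varepsilon t\,N\Big(\frac z{\varepsilon t}\Big).
\]
Then $B\to Cz$ as $t\downarrow0$. Since $rN'-N$ and $r^2N''$ are bounded, $B_s-\cL_1B=O(\varepsilon)$ uniformly. For small $\varepsilon$, comparison on $z>0$ in the variable $\log z$ gives $\phi\le B$. Thus $\eta(s)\ge\varepsilon(s-s')>0$.
\end{proof}

The next lemma concerns the heat equation only, and $x,y,t$ are generic variables in it. We write $\Gamma(x,t)=(2\pi t)^{-1/2}e^{-x^2/2t}$.

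\begin{lemma}\label{lem:reg}
Let $\beta$ and $q>0$ be continuous on an open time interval. Let $u\ge0$ be continuous, with at most exponential growth in $x\in\bR$, locally uniformly in $t$. Suppose that $\{u>0\}=\{x>\beta(t)\}$ and
\begin{equation}\label{heat}
u_t-\tfrac12u_{xx}=-q(t)\,\delta_{\beta(t)}(dx)
\end{equation}
in distributions. Then $\beta\in C^{1/2}_{loc}$. If $q\in C^{l/2}_{loc}$ for a noninteger $l>0$, then $\beta\in C^{(l+1)/2}_{loc}$.
\end{lemma}

\begin{proof}
Fix $t_0$. Steps 1--4 show that near $t_0$ the curve $\beta$ is $C^{1/2}$ and $u_x$ extends continuously to it from the right, with value $2q$. The hypotheses and these two conclusions are invariant under $u\mapsto e^{Kx+K^2t/2}u(x+Kt,t)$, which replaces $\beta$ by $\beta-Kt$ and changes $q$ accordingly. In these steps we may therefore assume that $\beta(t_0)<\beta(t_1)$ for some $t_1<t_0$. Let $0<q_0\le q\le q_1$ near $t_0$.

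\smallskip
\emph{Step 1. Monotonicity near the boundary.} Running a Brownian motion backward in time until it meets the curve gives
\[
u(x,t)=\int_{\beta(t_1)}^\infty\Gamma(x-y,t-t_1)\,\pi(x,y)\,u(y,t_1)\,dy .
\]
Here $\pi(x,y)$ is the probability that a Brownian bridge between $(x,t)$ and $(y,t_1)$ stays to the right of the curve. It is nondecreasing in $x$. Hence
\[
u_x\ge\frac{\beta(t_1)-x}{t-t_1}\,u>0\qquad\hbox{for }\beta(t)<x<\beta(t_1).
\]

\emph{Step 2. Test functions at the boundary.} Let $x=\beta(t)$. Let $\chi$ be smooth near $(x,t)$, with $\chi(x,t)=0$ and $k=\chi_x(x,t)>0$. Consider the nearby points $(x',t')$ with $x'\ge\beta(t')$ and $t'\le t$. We claim that
\begin{equation}\label{test}
u\le\chi\hbox{ at these points}\ \Rightarrow\ k\ge q_0,\qquad
u\ge\chi\hbox{ at these points}\ \Rightarrow\ k\le2q_1 .
\end{equation}

In the first case $\chi(\beta(t'),t')\ge0$, so $\beta(t')\ge x-C(t-t')$. Hence $\Phi(x',t')=\int_{-\infty}^{x'}u(y,t')dy$ is at most $(k+o(1))h^2/2$ on $Q_h=[x-h,x+h]\times[t-h^2,t]$. On the other hand $\Phi_t-\frac12\Phi_{xx}=-q$ on $\{\Phi>0\}$. For $x''>x$ the function
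\[
\Phi(x',t')-\frac{q_0}2\big((x'-x'')^2+t-t'\big)
\]
is subcaloric on $\{\Phi>0\}$, positive at $(x'',t)$, and nonpositive on $\{\Phi=0\}$. So it is positive somewhere on the parabolic boundary of $Q_h+(x''-x,0)$. Letting $x''\downarrow x$ gives $\sup_{Q_h}\Phi\ge q_0h^2/2$, and $k\ge q_0$.

In the second case $\chi\le0$ on the curve, and so also to its left. Thus $u\ge\chi^+$ near $(x,t)$ for $t'\le t$. Duhamel's formula reads
\begin{equation}\label{duhamel}
u(x,t)=\int\Gamma(x-y,h)u(y,t-h)\,dy-\int_0^h\Gamma(x-\beta(t-v),v)\,q(t-v)\,dv .
\end{equation}
It gives $0\ge(k-o(1)-2q_1)\sqrt{h/2\pi}$ as $h\to0$, which proves \eqref{test}.

\smallskip
\emph{Step 3. Two-sided gradient bounds.} Let $x_0=\beta(t_0)$. Choose $r,\delta>0$ such that, for $|t-t_0|\le\delta$, we have $|\beta(t)-x_0|<r/4$ and $u_x>0$ on $(\beta(t),x_0+2r]$. Consider $D=u(y,t)-u(x,t)$ on
\[
\Sigma=\{(x,y,t):\ |t-t_0|\le\delta,\ \ \beta(t)\le x\le y\le x_0+2r,\ \ y-x\le r\}.
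\]
On the faces $y=x_0+2r$ and $y-x=r$ we have $c(y-x)\le D\le C(y-x)$ with $c>0$. With $\theta=t-t_0+\delta$ put
\[
\omega_1(d,t)=\Gamma(d-2r,4\theta)-\Gamma(d+2r,4\theta),\qquad
\omega_2(d,t)=d+\int_{-d}^d\Gamma(v,4\theta)\,dv .
\]
Both solve $\omega_t=2\omega_{dd}$ and vanish at $d=0$. For $0\le d\le r$ and $\theta>0$ we have $0<\partial_d\omega_1\le C$ and $\partial_d\omega_2\ge1$. At $\theta=0$ we have $\omega_1=0$, and $\omega_2\ge1$ for $d>0$. We claim that for small $\varepsilon$ and large $K$
\begin{equation}\label{twopoint}
\varepsilon\,\omega_1(y-x,t)\le D\le K\omega_2(y-x,t)\quad\hbox{on }\Sigma .
\end{equation}

If the first inequality fails, then $D-\varepsilon\omega_1+\varepsilon'\theta$ has a negative minimum for some $\varepsilon'>0$. The minimum is not at $\theta=0$, at $x=y$, or on the two faces. If it has $x>\beta(t)$, the second derivative in the direction $(-1,1,0)$ gives
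\[
D_t=\tfrac12\big(u_{xx}(y,t)-u_{xx}(x,t)\big)\ge2\varepsilon\,\partial_{dd}\omega_1=\varepsilon\,\partial_t\omega_1 .
\]
This contradicts $D_t-\varepsilon\partial_t\omega_1+\varepsilon'\le0$. If it has $x=\beta(t)$, freezing $y$ gives a function $\chi\ge u$ as in Step 2, with slope $\varepsilon\partial_d\omega_1\in(0,q_0)$. This contradicts \eqref{test}.

If the second inequality fails, $D-K\omega_2-\varepsilon'\theta$ has a positive supremum. It is attained at $\theta>0$, because $K\ge\max D$ and $D\to0$ uniformly as $y-x\to0$. The same argument now ends with a function $\chi\le u$ of slope at least $K>2q_1$. This proves \eqref{twopoint}.

Letting $y\downarrow x$, we get $c\le u_x\le C$ to the right of the curve near $(x_0,t_0)$. By \eqref{duhamel}, $u$ is then $C^{1/2}$ in $t$ near this point. Since $u\ge c(x-\beta(t))^+$, so is $\beta$.

\smallskip
\emph{Step 4. The boundary value of $u_x$.} Let $k$ be the upper limit of $u_x$ at $(\beta(t),t)$ from within $\{u>0\}$, attained along $(x_n,t_n)$. Put $d_n=x_n-\beta(t_n)$ and
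\[
u_n(x,v)=d_n^{-1}u(\beta(t_n)+d_nx,\ t_n+d_n^2v).
\]
By Step 3, along a subsequence the functions $u_n$ and their boundary curves converge locally uniformly. The limit $u_\infty$ is positive and caloric to the right of the limit curve, and satisfies \eqref{heat} with the constant $q(t)$. In its positivity set $\partial_xu_\infty\le k$, with equality at $(1,0)$. By the strong maximum principle $u_\infty=kx^+$ for $v\le0$. Then \eqref{heat} gives $k=2q(t)$. The same argument applies to the lower limit.

\smallskip
\emph{Step 5. Higher regularity.} Return to the original $u$. Near the curve define $\mathcal X(v,t)$, for small $v\ge0$, by $u(\mathcal X,t)=v$ and $\mathcal X(0,t)=\beta(t)$. The function $p(v,t)=u_x(\mathcal X(v,t),t)$ is positive and continuous up to $v=0$, and
\[
\mathcal X_v=\frac1p,\qquad\mathcal X_t=-\tfrac12p_v,\qquad
p_t=\tfrac12p^2p_{vv},\qquad p(0,t)=2q(t).
\]

Let $0<l<1$. For large $A$, the function $(v^2+t_*-t)^{l/2}+Av^l$ is a supersolution of $\partial_t-\frac12p^2\partial_{vv}$ for $t\le t_*$. Using it as a barrier gives $|p(v,t)-2q(t)|\le Cv^l$. Interior estimates on cylinders of size $v/2$ then show that $|p_v|\le Cv^{l-1}$ and that $p$ is H\"older continuous up to $v=0$. Now take $v=|t-t'|^{1/2}$ in
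\[
\beta(t)=\mathcal X(v,t)-\frac v{2q(t)}+O(v^{1+l}).
\]
This yields $|\beta(t)-\beta(t')|\le C|t-t'|^{(1+l)/2}$.

For $l>1$ we use the boundary Schauder estimates (Lieberman (1996), Chapter IV). Write $H^l$ for the parabolic H\"older class of order $l$. If $A>0$ is in $H^{l'}$ with $l'>0$ and $l'\ge l-2$, then a continuous solution of $p_t=Ap_{vv}$ with $C^{l/2}$ data on $v=0$ is locally in $H^l$ up to $v=0$. Applying this repeatedly with $A=p^2/2$ gives $p\in H^l$. Hence $\beta'=-\frac12p_v(0,\cdot)\in C^{(l-1)/2}$.
\end{proof}

\begin{theorem}\label{thm:smooth}
For $s>T_1$ the function $\xi$ is $C^1$ and
\begin{equation}\label{ode}
\xi'=-\frac{1+\xi}2\Big(R+1-\gamma-\frac{z_1-\xi}{\eta-\xi}\Big).
\end{equation}
There is at most one $s>T_1$ with $\eta(s)=0$. Near every other $s>T_1$, both $\xi$ and $\eta$ are $C^\infty$, and $w_{zz}$ is continuous across $z=\eta(s)$.
\end{theorem}

\begin{proof}
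The first two assertions follow from \eqref{lambda} and Lemma \ref{lem:cont}. Take a time interval on which $\eta$ has a constant sign $\pm$. On the half line $\pm z>0$ put
\[
x=\pm\big(\log|z|+(\alpha+\tfrac32)s\big),\qquad u=e^{-(\alpha+1+\kappa)s}\phi_z .
\]
The $z$ derivative of \eqref{obstacle} is \eqref{heat}, where $\beta$ is the image of $\eta$ and $q=e^{-(\alpha+1+\kappa)s}G/|\eta|$. The function $u$ is bounded, so it is continuous by \eqref{duhamel}. By Lemma \ref{lem:regions} it is positive exactly for $x>\beta$.

Lemma \ref{lem:reg} gives $\eta\in C^{1/2}$. Both $q$ and $\xi'$ are smooth functions of $(s,\xi,\eta)$. So $\eta\in C^{l/2}$ implies $q\in C^{l/2}$, and then $\eta\in C^{(l+1)/2}$. Starting from $l=\frac12$ we obtain $\xi,\eta\in C^\infty$.
\end{proof}

\section{The solution and the free boundaries of the original problem \eqref{value}}

Restrict $w$ to $z>-1$ and replace it by $g$ on $(-1,a]$. By Section 3 the result solves \eqref{VI} almost everywhere. Put
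\[
F(x,y,s)=U(y)+y^{1-R}w(x/y,s).
\]
For a horizon $T<\bar T$ consider the following strategy.

\smallskip
(a) If $x/y\le\xi(T)$, sell at once. If $\xi(T)<x/y<\eta(T)$, take the fair lottery with outcomes $\xi(T)y$ and $\eta(T)y$. Sell after the first outcome, and continue with cash $\eta(T)y$ after the second.

(b) Let $x_0\ge\eta(T)y$ be the cash if no sale has been made, and let $t_1=(T-T_1)^+$. For $t\le t_1$ define
\[
K_t=\max\Big\{x_0,\ \max_{v\le t}\eta(T-v)Y_v\Big\},\qquad
A_t=\int_0^t\frac{dK_v}{(\eta-\xi)(T-v)\,Y_v}.
\]
Let $\vartheta$ be the first $t<t_1$ at which $A_t$ reaches an independent unit exponential variable, with $\vartheta=\infty$ if there is none. Set $X_t=K_{t\wedge t_1}$ for $t<\vartheta$. At time $\vartheta$ the cash jumps to $\xi(T-\vartheta)Y_\vartheta$ and the asset is sold.

(c) If $\vartheta=\infty$, sell at the first $t\ge t_1$ with $X_t\le\xi(T-t)Y_t$, or at $T$ if there is none.

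\begin{theorem}\label{thm:ver}
We have $V=F$, and the strategy {\rm(a)--(c)} is optimal. In particular $w,\xi,\eta$ do not depend on the choices in Section 3 and are defined for all $s\ge0$. For $T\le T_1$ we have $V=V^0$.
\end{theorem}

\begin{proof}
Let $F^\varepsilon(x,y,s)$ be a smooth average of $F(x+x',ye^{y'},s+s')$ over $x',y',s'\in(\varepsilon,2\varepsilon)$. These shifts commute with $\partial_s-\cA$. So $F^\varepsilon$ is smooth and concave in $x$, and satisfies $F^\varepsilon_s\ge\cA F^\varepsilon$ and $F^\varepsilon\ge U(x+y+\varepsilon)$.

Take any strategy. Since $[X,W]=0$, It\^o's formula shows that $F^\varepsilon(X_t,Y_t,T-t)$ is a local supermartingale up to $\tau$. It is bounded below. With Jensen's inequality at time $0$, we get $EU(X_\tau+Y_\tau)\le F^\varepsilon(x,y,T)$. Hence $V\le F$.

Step (a) preserves the expectation of $F$, which is affine between the two outcomes. In (b), use the filtration generated by the lottery, $W$ and $N_t=1_{\{\vartheta\le t\}}$. In it $W$ is a Brownian motion and $N_t-A_{t\wedge t_1\wedge\vartheta}$ is a martingale. The measure $dK$ is carried by $\{K_t=\eta(T-t)Y_t\}$, and a finite $\vartheta$ belongs to this set a.s. Thus
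\[
dX_t=-(\eta-\xi)(T-t)\,Y_t\,(dN_t-dA_t),\qquad t\le\vartheta\wedge t_1 .
\]
So $X$ is a local martingale with $[X,W]=0$. Also $X/Y\ge a>-1$ up to the sale, and the strategy is admissible.

Apply It\^o's formula to $F^\varepsilon$ along the continuous path before the sale, and let $\varepsilon\to0$. The derivatives $F_x$ and $F_y$ are continuous. The term $F^\varepsilon_s-\cA F^\varepsilon$ is a local average of $y^{1-R}\lambda$, so it is locally bounded. For $t<t_1$ it tends to zero along the path by \eqref{lambda}, because $\eta$ is continuous and $X/Y\ge\eta>\xi$. For $t_1<t<\tau$ it tends to zero by Lemmas \ref{lem:regions} and \ref{lem:lambda}. The jump of $F$ at $\vartheta$ equals $F_x\Delta X$, since $F$ is affine along the jump. Hence
\[
dF(X_t,Y_t,T-t)=F_x\,dX_t+Y_tF_y\,dW_t,\qquad t\le\tau .
\]

Along the path, $U((1+a)Y)\le F\le U(X+Y)+CY^{1-R}$ and $|X|\le|x|+C\sup_{t\le T}Y_t$. So this local martingale is dominated by an integrable variable, and is a martingale. At the sale $F=U(X_\tau+Y_\tau)$. The strategy therefore attains $F(x,y,T)$. If $T\le T_1$, it takes no gamble.
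\end{proof}

For $0<\gamma<\min(R,1)$ consider the inequality
\begin{equation}\label{gm}
(1-\gamma)\Big[U\Big(2-\frac\gamma R\Big)-U\Big(1-\frac\gamma R\Big)\Big]\ge U'\Big(2-\frac\gamma R\Big).
\end{equation}
It is strict at $\gamma=0$. For $R\ne1$ it is equivalent to
\[
\frac1{1-R}\log\frac{(R-\gamma)^R(R+1-\gamma)}{(2R-\gamma)^R(1-\gamma)}\ge0 .
\]
The derivative of the left side has the sign of $\gamma^2-R\gamma-R<0$, and the left side tends to $-\infty$ as $\gamma\uparrow\min(R,1)$. For $R=1$, \eqref{gm} reads $(1-\gamma)(2-\gamma)\log\frac{2-\gamma}{1-\gamma}\ge1$, and the left side decreases to zero. So there is a unique $\gamma_-(R)\in(0,\min(R,1))$ such that \eqref{gm} holds exactly for $\gamma\le\gamma_-(R)$. This is the threshold of Henderson-Hobson (2008).

\begin{theorem}\label{thm:class}
Let $R>0$ and $\gamma>0$. The selling boundary $\xi$ is strictly decreasing, and
\[
T_1=\inf\{s>0:\ b(s)\le1-\gamma/R\}.
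\]
The free boundaries have the following classification.

\smallskip
\noindent{\bf Case I: $\gamma\le\gamma_-(R)$ or $\gamma\ge R+\min(R,1)$.} Then $T_1=\infty$ and $\eta=\xi=b$.

\smallskip
\noindent{\bf Case II: $\gamma_-(R)<\gamma<R$.} Then $0<T_1<\infty$ and $\eta>0$.

\smallskip
\noindent{\bf Case III: $\gamma=R$.} Then $T_1=0$, and $\xi(s)<0<\eta(s)$ for $s>0$.

\smallskip
\noindent{\bf Case IV: $R<\gamma<R+\min(R,1)$.} Equation \eqref{T2} has a unique positive root $T_2$, and $0<T_1<T_2$. We have $\eta<0$ on $[0,T_2)$ and $\eta>0$ on $(T_2,\infty)$.

\smallskip
Put $T_2=T_1$ in Cases I--III. Then $\xi,\eta\in C^\infty((T_1,\infty)\setminus\{T_2\})$. Moreover
\begin{equation}\label{gain}
V(x,y,T)>V^0(x,y,T)\iff\frac xy>\xi(T)\ \hbox{ and }\
T>\left\{\begin{array}{ll}T_1,&x<0,\\T_2,&x\ge0.\end{array}\right.
\end{equation}
\end{theorem}

\begin{proof}
If $\gamma\ne R$, then $\xi(0)=z_0>z_1$, so $T_1>0$. If $\gamma\ge2R$, then $z_1\le-1$ and $T_1=\infty$. If $\gamma\ge R+1$, then \eqref{gap} is impossible and again $T_1=\infty$.

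\smallskip
\emph{The range $0<\gamma<R$.} Here $0<z_1<z_0$. Let
\[
H(y)=U(z_1+1)+U'(z_1+1)\int_1^yv^{-\gamma}dv,
\]
so that $\cA H=0$. We claim that $T_1=\infty$ if and only if
\begin{equation}\label{dom}
U(z_1+y)\le H(y)\qquad\hbox{for }0<y\le1 .
\end{equation}
If $T_1=\infty$, then $V(z_1,1,T)=U(z_1+1)$ for all $T$. So $EU(z_1+Y_\tau)\le U(z_1+1)$ when $Y_0=1$ and $\tau$ is the exit time from $(y,1+\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives \eqref{dom}.

Conversely, assume \eqref{dom}. Let $B=\hg$ for $z\le z_1$, and define $B$ for $z\ge z_1$ by $U(y)+y^{1-R}B(z_1/y)=H(y)$. Then $B$ is $C^1$, $B\ge\hg$, and $\cL B=0$ for $z>z_1$. By \eqref{Ll}, $B''(z_1+)=0$. Differentiating the equation gives $B'''(z_1+)=-2\kappa g'(z_1)/z_1^2<0$. For $z>z_1$, $B''$ is a combination of $z^{-R-1}$ and $z^{\gamma-R-2}$; note that \eqref{dom} forces $\gamma<1$. Such a combination has at most one positive zero, so $B$ is concave. Thus $B$ is a supersolution, and $\xi\ge z_1$ for all $s$. This proves the claim.

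If $\gamma\ge1$, then $H(0+)=-\infty$ and \eqref{dom} fails. Let $\gamma<1$. By \eqref{Lg}, $U(z_1+y)$ is a convex function of $y^{1-\gamma}$ for $y<z_1/z_0$ and a concave one for $y>z_1/z_0$. Its tangent at $y=1$ is $H$. So \eqref{dom} is equivalent to $U(z_1)\le H(0)$, which is \eqref{gm}.

This completes Case I and shows that $T_1<\infty$ in Case II. There $\eta\ge z_1>0$ on $[0,T_1]$, and $\eta$ stays positive by Lemma \ref{lem:cont}.

\smallskip
\emph{The range $R\le\gamma<R+\min(R,1)$.} For $z\ge0$ and $Y_0=1$, let $w^E(z,s)=EU(z+Y_s)\le w(z,s)$. We have
\begin{equation}\label{euro}
w^E(0,s)=\nu\int_0^se^{\rho t}dt,\qquad w^E_z(0+,s)=EY_s^{-R}=e^{\kappa s},\qquad\kappa>\max(\rho,0).
\end{equation}

Let $\gamma=R$, so that $z_0=z_1=\nu=0$. If $\xi(s)=0$ for some $s>0$, then $w^E(z,s)\le\ell_0(z)=z$, contrary to \eqref{euro}. Hence $T_1=0$. By \eqref{gap} we have $\eta\ge0$, and Lemma \ref{lem:cont} gives $\eta>0$. This is Case III.

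Let $\gamma>R$. If $\eta\le0$ on $[0,s]$, then $w$ solves the linear equation on $z>0$ up to time $s$, and so $w=w^E$ for $z\ge0$. As $w(\cdot,s)$ is concave and $C^1$,
\[
g(-\tfrac12)\le w(-\tfrac12,s)\le w^E(0,s)-\tfrac12e^{\kappa s}.
\]
By \eqref{euro} this fails for large $s$. Since $\eta=\xi\le z_0<0$ for $s\le T_1$, we conclude that $T_1<\infty$ and that $\eta$ has a first zero $T_2>T_1$. By Lemma \ref{lem:cont}, $\eta>0$ afterwards.

At $s=T_2$ the line $\ell_\xi$ is tangent to $w^E$ at $z=0$. Therefore
\[
P=(1+\xi)^{-R}=e^{\kappa T_2},\qquad U(1+\xi)-\xi P=w^E(0,T_2).
\]
For $R\ne1$ this says $RP^{1-1/R}+(1-R)P=e^{\rho T_2}$. For $R=1$ it says $P-1-\log P=\nu T_2$. In both cases we obtain \eqref{T2}. By Rolle's theorem that equation has at most two real roots, and one of them is $0$. This is Case IV. The smoothness assertion now follows from Theorem \ref{thm:smooth}.

\smallskip
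\emph{Strict monotonicity.} Suppose that $\xi$ is constant on an open interval, which we may take to avoid $T_1$. By Lemma \ref{lem:lambda} and \eqref{ode}, $\eta$ is constant there too. By the classification it is not zero. Then $w$ is smooth up to the straight boundary $z=\eta$ from the right, and $w_s=w_{sz}=0$ on it.

The function $w_s\ge0$ solves a homogeneous linear equation to the right of $\eta$. By Hopf's lemma and the strong maximum principle, it vanishes at all earlier times on some interval of $z$ lying to the right of all earlier values of $\eta$. One can take large $z$ if $\eta>0$, and small negative $z$ if $\eta<0$. Letting $s\to0$ gives $\cL g=0$ on that interval, contrary to \eqref{Lg}.

For $0<s\le T_1$ we have $b=\xi$ by Theorem \ref{thm:ver}. This gives the formula for $T_1$ when $\gamma\ne R$. When $\gamma=R$ it follows from $b\le z_0=z_1$.

\smallskip
\emph{Proof of \eqref{gain}.} If the right side fails, then an immediate sale is optimal, or $T\le T_1$, or $w=w^E$ at $(x/y,T)$. In each case $V=V^0$.

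Suppose that the right side holds. Fix $x$ and put $D=V-V^0\ge0$. The interval $I=\{y'>0:x/y'>\xi(T)\}$ contains $y$. By the classification it also contains a point $y''$ with $\xi(T)<x/y''<\eta(T)$. If $D(y',T)=0$ with $y'\in I$, then $V^0>U$ near that point. There $V^0_s=\cA V^0$, by standard optimal stopping theory, and so $D_s\ge\cA D$. By the strong maximum principle, the zero set of $D(\cdot,T)$ is open and closed in $I$. It cannot contain $y''$, where \eqref{lambda} would give $D_s-\cA D>0$ at a minimum of $D$. So it is empty.
\end{proof}

\begin{remark}\sl
The horizon $T_2$ in Case IV is a true singularity of the value function. Indeed $w_{zz}(0-,T_2)=0$, while $w_{zz}(0+,T_2)=w^E_{zz}(0+,T_2)<0$. We make no claim about the differentiability of $\eta$ at $T_1$ or $T_2$.
\end{remark}

\section{Conclusions}

For constant relative risk aversion and a lognormal asset price, we have solved the asset sale problem with fair gambles over every finite horizon. The agent sells when the ratio of cash to price is at most $\xi$, gambles when it lies between $\xi$ and $\eta$, and waits above $\eta$. At $\eta$ she collects small gains against a small chance of a loss which triggers the sale. She stops gambling once the time remaining is at most $T_1$.

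The finite horizon also shows that gambling is not confined to assets with a low return. In Case IV the process $U(x+Y_t)$ is a submartingale for $x\ge0$, so without gambles an agent who has no debt holds the asset until the deadline. If the horizon exceeds the root of \eqref{T2}, she does strictly better by gambling, and she then sells early with positive probability.

\end{document}
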